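# The inverse problem for a derivative-free Chebyshev-type method on scalar analytic equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which iteration functions are produced by a seventh order derivative-free Chebyshev-type method with parameter $\gamma$ near a simple zero $x^*$ of a holomorphic function $f$ of one variable. Fix $\lambda=1+\gamma f'(x^*)\notin\{0,1\}$, and prescribe the cubic Taylor polynomial of $f$, subject to an explicit generic condition. This determines the asymptotic error constant. We prove that every holomorphic iteration function of order seven with this constant comes from such an $f$ if and only if $|\lambda|\neq1$ or $\lambda=e^{2\pi i\theta}$ with $\theta$ a Brjuno number. In that case $f$ is unique. The same criterion, with only $\lambda$ prescribed, decides whether every holomorphic iteration of order at least two is a Steffensen iteration. For $0<|\lambda|<1$ we also find all holomorphic equations that the method solves in one step: the affine ones and, up to scaling, exactly two others.

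## 1. Introduction

Consider the equation
$$F(x)=0,\tag{1}$$
where $F$ maps an open subset of a Banach space into that space. Argyros and George [2] gave a radius of convergence for the Chebyshev-type method
$$
\begin{aligned}
y_n&=x_n-A_n^{-1}F(x_n),\\
z_n&=y_n-\big(3I-A_n^{-1}([y_n,x_n;F]+[y_n,w_n;F])\big)A_n^{-1}F(y_n),\\
x_{n+1}&=z_n-[z_n,y_n;F]^{-1}\big(A_n+[y_n,x_n;F]-[z_n,x_n;F]\big)A_n^{-1}F(z_n)
\end{aligned}\tag{2}
$$
of Sharma and Arora [11]. Here $w_n=x_n+\gamma F(x_n)$, $A_n=[w_n,x_n;F]$, and $[\cdot,\cdot;F]$ is a first order divided difference. The first substep is Steffensen's method, and the three substeps have orders two, four and seven. (The formula displayed in [2] inverts $[z_n,x_n;F]$, which gives order five. We invert $[z_n,y_n;F]$, as the proof in [2] does.)

A convergence analysis starts from the equation and describes the iteration. We go in the opposite direction. *Which iterations can method (2) produce? Does the iteration determine the equation? Can the error vanish identically for a nonlinear equation?* We study these questions for a holomorphic function $f$ of one variable near a simple zero $x^*$.

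For Newton's method the answers are classical. Every holomorphic $N(x)=x^*+O((x-x^*)^2)$ is the Newton map of $f=\exp\int dx/(x-N(x))$, which is unique up to a constant factor; see [9] for a global version. Thus Halley's method is Newton's method for $f/\sqrt{f'}$ [1], and Gerlach [5] reaches any order in the same way. For Steffensen's method, the question of exactness leads to the well-known kernel of Aitken's process [10]. We know of no description of the iteration functions of either Steffensen's method or method (2).

Without derivatives, the quadrature becomes a functional equation in which $f$ is composed with itself. Its solvability turns out to depend on the arithmetic of
$$\lambda=1+\gamma f'(x^*).$$
Theorem 2.7 shows that, once a suitable Taylor polynomial of $f$ is fixed, the higher terms in the error equation of any one substep can be prescribed freely exactly when $|\lambda|\ne1$ or $\lambda$ satisfies the Brjuno condition.

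For sufficiency we apply Pöschel's invariant manifold theorem [8] repeatedly, with uniform bounds. The bounds come from the polynomial growth argument of Ilyashenko [6] and Pérez-Marco [7].

The Brjuno condition is known to be necessary in conjugacy problems, by the work of Yoccoz [12] and Davie [3]. Our problem does not ask for a conjugacy: every $f$ has holomorphic iteration functions, whether or not $x\mapsto x+\gamma f(x)$ is linearizable. The link is supplied by Lemma 2.6, which derives linearizability from the solvability of a linear difference equation.

Section 2 contains the theorem and its consequences. Section 3 illustrates them.

## 2. The inverse problem

A *germ* is a convergent power series at $0$, and $\mathfrak m$ is the space of germs vanishing at $0$. We take $x^*=0$. Replacing $(f,\gamma)$ by $(f/f'(0),\gamma f'(0))$ does not change the iterates, so we assume
$$f(x)=x+c_2x^2+c_3x^3+\cdots,\qquad \gamma=\lambda-1,\qquad\lambda\in\mathbb C\setminus\{0,1\}.$$
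One step of (2) from $x$ gives germs $w,y,z,x_+$ in the variable $x$. We write $M_1f=y$, $M_2f=z$ and $M_3f=x_+$.

**Definition 2.1.** The number $\lambda$ is *admissible* if $|\lambda|\neq1$, or if $\lambda=e^{2\pi i\theta}$ with $\theta$ irrational and
$$\sum_n d_n^{-1}\log d_{n+1}<\infty,$$
where the $d_n$ are the denominators of the continued fraction convergents of $\theta$.

This is the Brjuno condition. A standard equivalent form is
$$\sum_\nu 2^{-\nu}\log\max_{1\le k\le2^\nu}|\lambda^k-1|^{-1}<\infty.\tag{3}$$

We next introduce the parameters used in the analysis. Put
$$p=(1+\lambda)c_2^2-c_3,\qquad q=(1+3\lambda+\lambda^2)c_2^2-\lambda c_3=\lambda p+(1+2\lambda)c_2^2 .$$
For substep $j$ we fix the coefficients shown in the table, and $u\in\mathfrak m$ is the unknown.

| $j$ | $f$ | restriction | $n_j$ | $K_j$ | $\kappa$ |
|---|---|---|---|---|---|
| 1 | $x+x^2(c_2+u)$ | none | 2 | $\lambda c_2$ | $1/\lambda$ |
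| 2 | $x+c_2x^2+x^3(c_3+u)$ | $c_2\ne0$ | 4 | $\lambda c_2q$ | $1/\lambda$ |
| 3 | $x+c_2x^2+x^3(c_3+u)$ | $c_2p\ne0$ | 7 | $\lambda^2c_2^2pq$ | $\dfrac1\lambda+\dfrac{(1-\lambda)q}{\lambda^2p}$ |

Suppose that
$$\kappa=1/\lambda\qquad\text{or}\qquad\kappa\notin\{0\}\cup\overline{\{\lambda^n:n\ge1\}}.\tag{4}$$
This is automatic for $j=1,2$. For $j=3$ we have
$$\kappa=\frac{2-\lambda}{\lambda}+\frac{(1-\lambda)(1+2\lambda)c_2^2}{\lambda^2p}.$$
This is a nonconstant Möbius function of $c_3$ if $\lambda\neq-\frac12$, and it equals $-5$ if $\lambda=-\frac12$. So for every $\lambda$ and every $c_2\ne0$, condition (4) excludes only a null set of values $c_3\in\mathbb C$.

Five lemmas prepare the main result. For $j=1$, the terms $u(y)$ and $u(z)$ below are absent.

**Lemma 2.2.** *There are functions $W,Y,Z,H$, holomorphic near the origin and independent of $u$, such that*
$$w=\lambda x+x^2W(x,u(x)),\quad y=x^2Y(x,u(x),u(w)),\quad z=x^2Z(x,u(x),u(w),u(y)),$$
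*the last formula being needed only for $j=2,3$, and*
$$M_jf=x^{n_j}\big(K_j+\mathcal H(u)\big),\qquad \mathcal H(u):=H\big(x,u(x),u(w),u(y),u(z)\big).$$
*Moreover, for some $\beta\ne0$,*
$$H(x,s_0,s_1,s_2,s_3)=\beta(s_1-\kappa s_0)+O(|x|+|s_0|^2+|s_1|^2).\tag{5}$$

*Proof.* We use scalar divided differences. Put $A=f[w,x]$, $D=f[y,x]+f[y,w]-A$ and $\sigma=1-D/A$. The second substep is $z=y-(1+\sigma)f(y)/A$, and
$$\sigma=\frac{(x+w-2y)f[x,w,y]}A,\qquad D-f[0,y]=yf[x,w,y]-xwf[0,x,w,y].$$
Since $f(a)=af[0,a]$, method (2) gives
$$y=\frac{xwf[0,x,w]}A,\qquad z=y\zeta,\qquad x_+=\frac{y^2\zeta\,\Theta}{Af[y,z]},\tag{6}$$
where
$$
\begin{aligned}
\zeta&=\sigma^2+\frac{1+\sigma}A\big(yf[x,w,y]-xwf[0,x,w,y]\big),\\
\Theta&=Af[0,y,z]-(1-\zeta)f[0,z]f[x,y,z].
\end{aligned}\tag{7}
$$

Treat the values $s_0,s_1,s_2,s_3$ of $u$ at $x,w,y,z$ as independent variables, and put
$$\ell=\frac{\lambda s_1-s_0}{\lambda-1}.$$
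In the rest of this proof, $O(x^k)$ means $x^k$ times a holomorphic function of $(x,s_0,\dots,s_3)$. For $j=1$, (6) gives $y=x^2(\lambda(c_2+\ell)+O(x))$, as required.

Let $j=2,3$. A divided difference of $x^3(c_3+u)$ is a sum, over its nonzero nodes $a$, of the terms $a^3(c_3+u(a))/\prod_{b\ne a}(a-b)$. Compute $w,y,\zeta,z$ in this order. Each of $w$, $x-w$, $x-y$, $w-y$, $x-z$ is $x$ times a nonvanishing holomorphic function, while $y-z=y(1-\zeta)$. We obtain
$$
\begin{gathered}
A=1+(1+\lambda)c_2x+O(x^2),\qquad f[0,x,w],\ f[x,w,y]=c_2+O(x),\\
f[0,x,w,y]=c_3+\ell+O(x),\qquad f[x,y,z]=c_2+(c_3+s_0)x+O(x^2),\\
f[0,y,z]=c_2+O(x^2),\qquad f[0,z],\ f[y,z]=1+O(x^2).
\end{gathered}
$$
Hence
$$y=x^2\big(\lambda c_2+O(x)\big),\quad \zeta=x^2\big(q-\lambda\ell+O(x)\big),\quad \Theta=x\big(p-s_0+O(x)\big).\tag{8}$$
Substitution in (6) proves (5), with $\beta=\lambda^3c_2/(1-\lambda)$ for $j=2$ and $\beta=\lambda^4c_2^2p/(1-\lambda)$ for $j=3$. ∎

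The inverse problem is therefore the equation $\mathcal H(u)=T$ with $T\in\mathfrak m$ given. Write $u=\sum u_nx^n$ and $T=\sum T_nx^n$, and give $u_n$ and $T_n$ weight $n$.

**Lemma 2.3.** *For formal series, $\mathcal H(u)=T$ is equivalent to*
$$T_n=\beta(\lambda^n-\kappa)u_n+Q_n(u_1,\dots,u_{n-1}),\qquad n\ge1,\tag{9}$$
*where $Q_n$ is a polynomial of weighted degree at most $n$. If $\lambda^n\ne\kappa$ for all $n\geq1$, the formal solution exists and is unique, and $u_n=P_n(T)$ is a polynomial in $T_1,\dots,T_n$ of weighted degree at most $n$.*

*Proof.* Consider the series whose $n$-th coefficient has weighted degree at most $n$ for every $n$. They form an algebra. It is preserved when series without constant term are substituted into a holomorphic function. If it contains $s$, it contains $u(xs)=\sum u_kx^ks^k$. So it contains $\mathcal H(u)$.

At order $n$, the coefficient $u_n$ enters only through the linear part of (5). This proves (9), and the rest follows by induction. ∎

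We shall use the following consequence of the maximum principle. If $P$ is a polynomial of degree at most $d$ and $0<\mu\le1$, then
$$|P(1)|\le\mu^{-d}\max_{|t|\le\mu}|P(t)|.\tag{10}$$

**Lemma 2.4** (cf. [6, 7]). *Let $P_n$, $n\geq 1$, be continuous polynomials of degree at most $2n$ on a complex Banach space. Suppose that $\sup_n|P_n(e)|^{1/n}<\infty$ for all $e$ in a nonmeagre set. Then on each bounded set $|P_n|\le C^n$ for some $C$ and all $n$.*

*Proof.* For some integer $N$, the closed set $\{e:|P_n(e)|\le N^n\text{ for all }n\}$ contains a ball, say with centre $e_0$. Apply (10) to $t\mapsto P_n(e_0+t(e-e_0))$. One value of $\mu$ serves for all $e$ in a bounded set. ∎

The next lemma rests on this case of Pöschel's theorem [8]. Let a local biholomorphism of $\mathbb C^2$ fix $0$ and have distinct eigenvalues $\lambda,\kappa$ there. Put
$$\omega(m)=\min_{2\le k\le m}\min\{|\lambda^k-\lambda|,|\lambda^k-\kappa|\}.$$
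If $\omega>0$ and $\sum_\nu2^{-\nu}\log(1/\omega(2^{\nu+1}))<\infty$, then there is a nonsingular holomorphic invariant curve through $0$, tangent to the eigenline of $\lambda$.

**Lemma 2.5.** *Let $\lambda$ be admissible and let (4) hold. There is $\tau\in(0,1)$, depending only on $\lambda$ and $\kappa$, with the following property. Let $G_1(x,s)$ and $G_2(x,s)$ be holomorphic and bounded by $1$ on the unit bidisc, with $G_1$ divisible by $x^2$ and $G_2(0,s)=O(s^2)$. Then the equation*
$$v\big(\lambda x+G_1(x,v(x))\big)=\kappa v(x)+G_2(x,v(x))\tag{11}$$
*has a solution $v\in\mathfrak m$ that is holomorphic and bounded by $1$ on $|x|<\tau$.*

*Proof.* Let $(G_1,G_2)$ range over the Banach space of all bounded pairs with the stated vanishing properties. The hypotheses give $\lambda^n\ne\kappa$ for all $n\geq1$, so (11) determines the coefficients $v_n$ recursively.

By induction, $v_n$ is a polynomial of degree at most $2n-1$ in the Taylor coefficients of $G_1,G_2$. Indeed, a monomial $x^as^b$ of $G_2$ has $2a+b\ge2$, so its contribution has degree at most $1+2(n-a)-b\le2n-1$. Similarly, the $m$-th coefficient of $G_1(x,v)/x$ has degree at most $2m$. The term $v_k(\lambda x+G_1)^k$ with $k<n$ therefore contributes degree at most $2k-1+2(n-k)$.

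Pöschel's theorem applies to $(x,s)\mapsto(\lambda x+G_1,\kappa s+G_2)$. If $|\lambda|\ne1$, then $\omega$ is bounded below. If $|\lambda|=1$, then $\omega(m)\ge c\min_{1\le k\le m+1}|\lambda^k-1|$ with $c>0$, and we use (3). The eigenline of $\lambda$ is not vertical, so the invariant curve is the graph of a solution of (11).

Thus $v$ converges for every pair. Lemma 2.4 gives $|v_n|\le C^n$ on the unit ball, with $C\ge1$. Take $\tau=1/(3C)$. ∎

A germ $g\in\mathfrak m$ is *linearizable* if it is holomorphically conjugate to $x\mapsto g'(0)x$.

**Lemma 2.6.** *Let $g\in\mathfrak m$ with $|g'(0)|=1$, and let $a_0,a_1$ be germs that do not vanish at $0$. Suppose that for every $k\ge1$ the equation*
$$a_0\psi+a_1\,\psi\circ g=x^k\tag{12}$$
*has a solution $\psi=\sum_{n\ge k}\psi_nx^n$ with $|\psi_n|\le C^n$, where $C\ge1$ is independent of $k$ and $n$. Then $g$ is linearizable.*

*Proof.* It suffices to show that the iterates $g^m$ are defined and uniformly bounded on one disc about $0$. Any limit of a subsequence of $m^{-1}\sum_{i<m}g'(0)^{-i}g^i$ then linearizes $g$. We may assume that no iterate is the identity.

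Choose $\rho>0$ so that, near the disc $|x|\le\rho$, the map $g$ is holomorphic and injective, $a_0$ and $a_1$ are holomorphic and nonzero, and $|x|,|g(x)|\le1/(2C)$. On this disc (12) holds and $|\psi(x)|\le2(C|x|)^k$.

Put $\varepsilon=\rho/(2C)$, fix $m\geq 1$, and write $x_i=g^i(x)$. Let $V$ be the component containing $0$ of the open set
$$\{x:\ |x_0|<\varepsilon,\ |x_m|<\varepsilon,\ |x_i|<\rho\ \text{ for }0<i<m\}.$$
The maximum principle, applied to $g,g^2,\dots,g^m$ in turn, shows that $V$ is simply connected.

For $x$ in a dense subset of $V$, the points $x_0,\dots,x_{m-1}$ are distinct. Applying (12) along this orbit gives
$$\psi(x_0)-b\,\psi(x_m)=\sum_{i<m}b_ix_i^k,$$
where $b$ and the $b_i$ are nonzero and independent of $k$. The generating function of the right side is $\sum_i b_i/(1-x_it)$, and its poles do not cancel. Taking $k$-th roots of absolute values and the upper limit as $k\to\infty$, we get
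$$\max_{i<m}|x_i|\le C\max\{|x_0|,|x_m|\}\le\rho/2.$$
By continuity this holds on $\overline V$. The intermediate constraints defining $V$ are therefore never active on its boundary, and
$$\max\{|x|,|g^m(x)|\}=\varepsilon\qquad\text{on }\partial V.\tag{13}$$

Let $\Phi$ map the unit disc conformally onto $V$, with $\Phi(0)=0$. Then $\Psi=g^m\circ\Phi$ is univalent and $|\Psi'(0)|=|\Phi'(0)|$. By Prawitz's inequality and the growth theorem [4, Chapter 2], every univalent $h$ on the unit disc with $h(0)=0$ satisfies
$$\frac1{2\pi}\int_0^{2\pi}|h(re^{it})|^{1/4}\,dt\le C_0|h'(0)|^{1/4},\qquad r<1,$$
with an absolute constant $C_0$. Add these inequalities for $\Phi$ and $\Psi$, and let $r\to1$. By (13),
$$\varepsilon^{1/4}\le2C_0|\Phi'(0)|^{1/4}.$$
By Koebe's one-quarter theorem, $V$ contains the disc about $0$ of radius $\varepsilon/(4(2C_0)^4)$. This disc does not depend on $m$, and $|g^m|<\varepsilon$ on it. ∎

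We are now ready for the main result. Let $E\subset\mathfrak m$ be the Banach space of bounded holomorphic functions on the unit disc that vanish at $0$.

**Theorem 2.7.** *Let $\lambda\in\mathbb C\setminus\{0,1\}$ and $j\in\{1,2,3\}$. Fix the coefficients in row $j$ of the table, subject to its restriction and to (4).*

*(a) If $\lambda$ is admissible, then for every $T\in\mathfrak m$ exactly one germ $f$ with these coefficients satisfies*
$$M_jf=x^{n_j}(K_j+T).\tag{14}$$

*(b) If $\lambda$ is not admissible, then the set of $T\in E$ for which (14) has such a solution is meagre in $E$.*

*Proof.* **(a)** By Lemma 2.3, the equation $\mathcal H(u)=T$ has a unique formal solution $\hat u$. To prove that it converges, we freeze the outer function in $u(y)$ and $u(z)$ and iterate.

Choose $\eta\in(0,1)$ and $L\ge1$ so that, on the polydisc of radius $\eta$, the functions $W,Y,Z,H,T$ are holomorphic, $|W|,|Y|,|Z|\le L$, and
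$$|H-T(x)-\beta(s_1-\kappa s_0)|\le L(|x|+|s_0|^2+|s_1|^2).\tag{15}$$
With $\tau$ from Lemma 2.5, choose $\varepsilon>0$ and $r$ so that
$$(1+|\kappa|)\varepsilon<\eta,\qquad L\big(2+(1+|\kappa|)^2\big)\varepsilon<|\beta|,\qquad r=\min\{\varepsilon^2,\tau/L\}.$$
Let $\mathcal K$ be the set of $U\in\mathfrak m$ that are holomorphic and bounded by $\varepsilon$ on $|x|<\tau r$. For $U\in\mathcal K$, let $H_U(x,s_0,s_1)$ be the result of substituting
$$s_2=U\big(x^2Y(x,s_0,s_1)\big),\qquad s_3=U\big(x^2Z(x,s_0,s_1,s_2)\big)$$
in $H$. Since $Lr^2\le\tau r$, the function $H_U$ is holomorphic for $x$ in the larger disc $|x|<r$ and $|s_0|,|s_1|<\eta$.

Let $|x|<r$ and $|s_0|<\varepsilon$. On the circle $|s_1-\kappa s_0|=\varepsilon$, the right side of (15) is smaller than $|\beta|\varepsilon$. By Rouché's theorem, the equation $H_U=T(x)$ has exactly one root inside this circle,
$$s_1=\kappa s_0+N(x,s_0).$$
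The function $N$ is holomorphic and bounded by $\varepsilon$, and (15) gives $N(0,s_0)=O(s_0^2)$.

Apply Lemma 2.5 to
$$G_1(x,s)=rx^2W(rx,\varepsilon s),\qquad G_2(x,s)=\varepsilon^{-1}N(rx,\varepsilon s),$$
and put $u(x)=\varepsilon v(x/r)$. Then $u\in\mathcal K$, and near $0$ we have
$$H_U\big(x,u(x),u(w)\big)=T(x),\qquad w=\lambda x+x^2W(x,u(x)).$$
This defines a map $U\mapsto u$ of $\mathcal K$ into itself.

If $U\equiv\hat u\pmod{x^m}$, then $H_U\equiv H_{\hat u}\pmod{x^{2m}}$. The formal equation with $H_{\hat u}$ in place of $H_U$ is triangular, with the same divisors as (9), and $\hat u$ solves it. Hence $u\equiv\hat u\pmod{x^{2m}}$. Starting from $U=0$, we obtain elements of $\mathcal K$ that agree with $\hat u$ to arbitrarily high order. Cauchy's estimates give $|\hat u_n|\le\varepsilon(\tau r)^{-n}$, which proves (a).

**(b)** Now $|\lambda|=1$. If $\lambda^n=\kappa$ for some $n$, then by (9) the coefficients $T_1,\dots,T_n$ are polynomials in $n-1$ variables. They satisfy a nontrivial polynomial relation, so the set in question is nowhere dense. Assume from now on that $\lambda^n\ne\kappa$ for all $n$, and suppose that the set is not meagre.

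*Step 1: choice of an equation.* There is a germ $f$ with the prescribed coefficients such that $g=x+(\lambda-1)f$ is not linearizable.

If $\lambda$ is a root of unity, take a polynomial $f$ of degree four. No iterate of $g$ is then the identity. Otherwise, Yoccoz's theorem [12] states that $\lambda x+x^2$ is not linearizable. All germs with this multiplier are formally conjugate, so a polynomial change of coordinate gives it any desired coefficients of $x^2$ and $x^3$.

Let $u^0$ correspond to this $f$, and put $T^0=\mathcal H(u^0)$.

*Step 2: the linearized problem.* By Lemmas 2.3 and 2.4, $|P_n|\le C^n$ on the unit ball of $E$. Let $T=T^0+tx^k$ with $|t|\le1$ and $k\ge1$. There is $\mu\in(0,1)$, independent of $t$ and $k$, such that $T(\nu x)$ lies in that ball for $|\nu|\le\mu$. By the bound on the weighted degree, $P_n(T(\nu\,\cdot))$ has degree at most $n$ in $\nu$. So (10) gives
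$$|P_n(T^0+tx^k)|\le C_1^n,\qquad C_1=C/\mu.\tag{16}$$

By the chain rule, the formal derivative of $\mathcal H$ at $u^0$ is $\mathcal L=\mathcal L_0+\mathcal L_1$, where
$$\mathcal L_0\psi=a_0\psi+a_1\,\psi\circ g,\qquad \mathcal L_1\psi=a_2\,\psi\circ y+a_3\,\psi\circ z.$$
Here $a_0,\dots,a_3$ are germs, and $y,z=O(x^2)$ are the substeps for $f$. The variations of $w,y,z$ all carry a factor $x^2$. Hence $a_0(0)=-\beta\kappa\ne0$ and $a_1(0)=\beta\neq0$.

Both $\mathcal L$ and $\mathcal L_0$ are triangular on formal series without constant term, with nonzero diagonal entries $\beta(\lambda^n-\kappa)$. Cauchy's estimate for the derivative at $t=0$ in (16) gives
$$|(\mathcal L^{-1}x^k)_n|\le C_1^n\qquad\text{for all }k,n\geq1.\tag{17}$$

*Step 3: removal of $\mathcal L_1$.* Let $\psi=\mathcal L_0^{-1}x^k$. Then $\psi=O(x^k)$ and
$$\psi=\mathcal L^{-1}(x^k+\mathcal L_1\psi).$$
Put $m_0=1$ and $m_n=\max\{1,|\psi_1|,\dots,|\psi_n|\}$. Since $y,z=O(x^2)$, the coefficient $(\mathcal L_1\psi)_i$ involves only the $\psi_l$ with $l\le i/2$. Cauchy's estimates on a small disc where $|y|,|z|\le\frac12$ give
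$$|(\mathcal L_1\psi)_i|\le C_2^i\,m_{\lfloor i/2\rfloor}.$$
Together with (17) and triangularity, this yields $m_n\le C_3^n\,m_{\lfloor n/2\rfloor}$, with $C_3\ge1$ independent of $k$. By induction, $m_n\le C_3^{2n}$.

Lemma 2.6 now shows that $g$ is linearizable, which contradicts Step 1. ∎

**Corollary 2.8.** *Let $\lambda\notin\{0,1\}$.*

*(a) Every germ $O(x^2)$ is the Steffensen map $M_1f$ of a germ $f$ if and only if $\lambda$ is admissible. In that case the normalized $f$ is unique.*

*(b) If $\lambda$ is admissible, every germ vanishing to order exactly seven equals $M_3f$ for some $f$. If also $\lambda\ne-\frac12$, so does every germ $O(x^8)$. For $\lambda=-\frac12$, order exactly eight never occurs.*

*Proof.* Part (a) is the case $j=1$, since $K_1=\lambda c_2$ determines $c_2$.

For (b), choose $c_2,c_3$ satisfying (4) and $c_2pq\ne0$. Replacing them by $tc_2,t^2c_3$ leaves $\kappa$ unchanged and multiplies $K_3$ by $t^6$. So every $K_3\ne0$ is covered. If $\lambda\ne-\frac12$, the choice $c_2=1$, $q=0$ gives $p\ne0$, $\kappa=1/\lambda$ and $K_3=0$.

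If $\lambda=-\frac12$, then $q=\lambda p$, so $K_3=0$ forces $p=q=0$ or $c_2=0$. In both cases (6) and (7) give $x_+=O(x^9)$. ∎

The method is *exact* for $f$ if $M_3f\equiv0$, that is, if $x_1=x^*$ for every $x_0$ near $x^*$. This property is preserved by the rescalings $f(x)\mapsto f(cx)/c$, $c\ne0$.

**Corollary 2.9.** *For admissible $\lambda$, there is a unique germ $f_{\rm I}=x+x^2+\cdots$ with $M_2f_{\rm I}\equiv0$, and method (2) is exact for it. If $0<|\lambda|<1$, the method is exact precisely for $f=x$, for the rescalings of $f_{\rm I}$, and for the rescalings of one further germ $f_{\rm II}=x+x^2+\cdots$.*

*Proof.* With $c_2=1$, the condition $M_2f\equiv0$ forces $q=0$. Theorem 2.7(a), with $j=2$ and $T=0$, then gives $f_{\rm I}$.

Let $0<|\lambda|<1$. By (6), exactness means that one of $y,\zeta,\Theta$ vanishes identically. If $f=x+c_mx^m+\cdots$ with $m\ge3$ and $c_m\ne0$, their leading terms are
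$$c_m\lambda\frac{\lambda^{m-1}-1}{\lambda-1}x^m,\qquad -c_m\lambda\frac{\lambda^{m-2}-1}{\lambda-1}x^{m-1},\qquad -c_mx^{m-2},\tag{18}$$
and none is zero. So a nonlinear $f$ for which the method is exact can be rescaled to have $c_2=1$. Then $y\not\equiv0$, and $\zeta\equiv0$ gives $f_{\rm I}$.

By (8), the condition $\Theta\equiv0$ means that $p=0$ and
$$u(x)=x\,\Gamma\big(x,u(x),u(w),u(y),u(z)\big)$$
for a certain holomorphic function $\Gamma$. This equation determines the coefficients of $u$ recursively.

Take $\varepsilon$ small and then $r$ small, and consider the $u\in\mathfrak m$ that are holomorphic and bounded by $\varepsilon$ on $|x|<r$. For these $u$ we have $|w|,|y|,|z|\le|x|$, because $|\lambda|<1$. The right side therefore maps this set into itself. Its iterates converge coefficientwise to the formal solution, which converges by Cauchy's estimates. This gives $f_{\rm II}$.

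It remains to distinguish the two germs. For $c_2=1$, expansion of (7) gives
$$
\begin{aligned}
\zeta={}&qx^2+\big[2(1+\lambda)^2\big((1+\lambda)(c_3-1)-1\big)+(1-\lambda)(c_3-1)\\
&\qquad\quad+\lambda(1+\lambda)(2c_3-1-c_4)\big]x^3+O(x^4),\\
\Theta={}&px+\big[\lambda-1+(1+\lambda+\lambda^2)c_3+q-c_4\big]x^2+O(x^3).
\end{aligned}\tag{19}
$$
The two germs have different $c_3$ unless $\lambda=-\frac12$. In that case their coefficients $c_4$ are $\frac{11}2$ and $-\frac98$. ∎

**Remark 2.10.** (i) The constant $\delta$ in the hypothesis $\|I+\gamma[x,x^*;F]\|\le\delta$ of [2] satisfies $|\lambda|\le\delta$. So $\lambda$ is admissible whenever $\delta<1$ and $\lambda\ne0$.

(ii) Real data give a real $f$, by uniqueness. The only real $\lambda\notin\{0,1\}$ that is not admissible is $-1$, and there (14) fails for some real $T$.

To see this, note first that a nontrivial polynomial relation cannot hold for all real $T$. Otherwise the $P_n$ are defined. If all real $T$ had convergent solutions, then for real germs $R,S$ the polynomials $P_n(R+tS)$ would be exponentially bounded on a real interval, by Baire's theorem. Bernstein's inequality would extend the bound to $t=i$, contradicting Theorem 2.7(b).

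(iii) For $j=2,3$, Theorem 2.7(b) concerns functions with the prescribed cubic Taylor polynomial. We do not decide whether a missing iteration function can come from a different cubic polynomial. Nor do we classify the exact equations when $|\lambda|\ge1$.

## 3. Numerical Examples

All values below are exact.

**Example 3.1.** Let $f(x)=e^x-1$, the first component of Example 3.1 in [2], and let $\gamma=-\frac12$. Then
$$\lambda=\tfrac12,\qquad p=\tfrac5{24},\qquad q=\tfrac{29}{48},\qquad \kappa=\tfrac{39}5,\qquad K_3=\tfrac{145}{18432}.$$
Every germ $K_3x^7+O(x^8)$ is the iteration function of method (2) for exactly one function $e^x-1+O(x^4)$.

Moreover, by Corollary 2.8(a) and (18), method (2) for $e^x-1$ generates the same iterates near $0$ as Steffensen's method, with the same $\gamma$, for a unique analytic function
$$\tilde f(x)=x+\tfrac{145}{18144}x^7+\cdots.$$

**Example 3.2.** For $\gamma=-\frac12$, formula (19) gives
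$$f_{\rm I}=x+x^2+\tfrac{11}2x^3+\tfrac{95}2x^4+\cdots,\qquad f_{\rm II}=x+x^2+\tfrac32x^3+\tfrac{33}8x^4+\cdots.$$
Both series converge near $0$. For every small $x_0$, method (2) gives $z_0=0$ for the first and $x_1=0$ for the second.

The same holds for the corresponding nonlinear operators $F(x)(s)=f(x(s))$ on a small ball of $C[0,1]$, with $[x,y;F]=\int_0^1F'(y+t(x-y))\,dt$, since the method then acts pointwise.

**Example 3.3.** Let $\gamma=-2$, $c_2=1$ and $c_3=2$. Then
$$\lambda=-1,\qquad p=-2,\qquad q=1,\qquad\kappa=-2,\qquad K_3=-2.$$
The factors $\lambda^n-\kappa$ in (9) equal $1$ or $3$. So every germ $-2x^7+O(x^8)$ comes from a unique formal series $f=x+x^2+2x^3+\cdots$, and no small divisor occurs in its computation. Nevertheless, by Remark 2.10(ii), this series diverges for some real analytic iteration functions.

## References

[1] G. Alefeld, On the convergence of Halley's method, *Amer. Math. Monthly* 88 (1981), 530–536.

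[2] I. K. Argyros and S. George, Local convergence for a Chebyshev-type method in Banach space free of derivatives, *Adv. Theory Nonlinear Anal. Appl.* 2 (2018).

[3] A. M. Davie, The critical function for the semistandard map, *Nonlinearity* 7 (1994), 219–229.

[4] P. L. Duren, *Univalent Functions*, Springer, New York, 1983.

[5] J. Gerlach, Accelerated convergence in Newton's method, *SIAM Rev.* 36 (1994), 272–276.

[6] Yu. S. Ilyashenko, Divergence of series reducing an analytic differential equation to linear normal form at a singular point, *Funct. Anal. Appl.* 13 (1979), 227–229.

[7] R. Pérez-Marco, Total convergence or general divergence in small divisors, *Comm. Math. Phys.* 223 (2001), 451–464.

[8] J. Pöschel, On invariant manifolds of complex analytic mappings near fixed points, *Expo. Math.* 4 (1986), 97–109.

[9] J. Rückert and D. Schleicher, On Newton's method for entire functions, *J. London Math. Soc.* 75 (2007), 659–676.

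[10] Y. Saad, Acceleration methods for fixed point iterations, arXiv:2507.11746 (2025).

[11] J. R. Sharma and H. Arora, A novel derivative free algorithm with seventh order convergence for solving systems of nonlinear equations, *Numer. Algorithms* 67 (2014), 917–933.

[12] J.-C. Yoccoz, Théorème de Siegel, nombres de Bruno et polynômes quadratiques, *Astérisque* 231 (1995), 3–88.
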